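# Minimax Membership Estimation in Mixed Membership Autoregressive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a mixed membership autoregressive network with $p$ nodes and $n$ observed transitions, Sun, Zhang, Jin and Wu bounded the membership error by a multiple of $\sqrt{\log p/n}+p^{-1/2}$. We show that the optimal rate in their setting is $(np)^{-1/2}$, for every $n\ge2$. More generally, for a fixed number of communities we determine the minimax rate up to constants for every observation length and all scales of the formation and dissolution probabilities, under both arbitrary and stationary starts. When the stationary law itself separates memberships, the rate has two terms. One counts the information available per node. The other counts the edge changes in the whole network, and arises from a projective ambiguity that a single snapshot cannot resolve. Consistent estimation can therefore be possible when almost no node experiences a change. All rates are attained in polynomial time.

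**Key words and phrases:** Autoregressive networks; minimax rate; mixed membership; slow mixing; sparse networks.

## 1. Introduction

The mixed membership stochastic block model (Airoldi et al., 2008) describes each node by a probability vector over $K$ communities. Estimation of these vectors is well developed for static networks (Mao et al., 2021; Jin et al., 2024). For multilayer networks, Park and Arroyo (2026) give bounds that are minimax up to a logarithmic factor.

Successive snapshots of a network are usually dependent, which led Jiang et al. (2023) to model the formation and dissolution of edges. Sun et al. (in press) combined this model with mixed memberships. They assume transition probabilities bounded away from zero, a growth condition implying $n/\log p\to\infty$, and a curvature condition on a $K$-medians objective. Their main result, Theorem 4, gives with high probability

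$$
\frac{\|\widehat\Theta-\Theta\|_F}{\sqrt p}\le \frac{CK^4}{m\,m_V^2\,\lambda_K}\left(\sqrt{\frac{\log p}{n}}+\frac1{\sqrt p}\right).\tag{1.1}
$$

Here $\lambda_K$ measures the signal, and $m,m_V$ describe the population eigenvectors.

Several recent results concern related models. For autoregressive block models with pure memberships, Wang et al. (2026) obtain a Frobenius error of order $\sqrt{p/n}+p/n$ for the transition matrices of one layer, up to logarithms. The second term is the bias of the edgewise estimates, and they leave its correction to future work. Zhang et al. (2026) obtain the rate $(np)^{-1/2}$, and a sparse analogue, in a logistic latent space model. They require stationarity, uniformly fast mixing, and far more than $\log(np)$ expected changes for each pair of nodes. Zhu (2026) obtains row-wise embedding errors of order $\sqrt{\log p/p}$ for fixed $n$. Avrachenkov et al. (2020) derive recovery thresholds for discrete labels with Markov edges.

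We determine the minimax error in the model of Sun et al., with no mixing condition and no lower bound on the number of changes per pair. Let the formation and dissolution probabilities have orders $a$ and $b$, and put

$$
\rho=\min(a,b),\qquad g=\max(a,b),\qquad \pi=\rho/g .
$$

For fixed $K$ and signal strength, the minimax error is the smaller of 1 and the following quantity.

| Initial network | Minimax rate |
|---|---|
| Arbitrary | $\{p(n-1)\rho\min(1,ng)\}^{-1/2}$ |
| Stationary | $(pn\rho)^{-1/2}$ |
| Stationary, with contrast $\gamma$ (Assumption 3) | $\{p(n\rho+\gamma^2\pi)\}^{-1/2}+(p^2n\rho)^{-1/2}$ |

The first line, with $a=b=1$, improves (1.1) by a factor of order at least $\sqrt{p\log p}+\sqrt n$. The third line identifies a regime in which the best accuracy is set by the total number of changes in the network.

Section 2 gives the model, Section 3 the estimators, and Section 4 the upper and lower bounds. Section 5 concludes. All proofs are in the Supplementary Materials that follow it.

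We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, $\sigma_K$ for the $K$th largest singular value, and $\circ$ for the entrywise product. The probability simplex $\mathbb S\subset\mathbb R^K$ has vertices $e_1,\dots,e_K$, and $J$ is the all-ones matrix. A membership matrix has its rows in $\mathbb S$. For two such matrices with $N$ rows, the loss is

$$
\mathcal L(\widehat\Theta,\Theta)=N^{-1/2}\min_{\Sigma}\|\widehat\Theta\Sigma-\Theta\|_F\le\sqrt2,
$$

where $\Sigma$ ranges over permutation matrices.

## 2. Mixed membership autoregressive network model

### 2.1 Model

We observe symmetric adjacency matrices $X^0,\dots,X^n$ with zero diagonal, where $n\ge1$. The processes $(X^t_{ij})_t$, $i<j$, are independent Markov chains with

$$
P(X^t_{ij}=1\mid X^{t-1}_{ij}=0)=\alpha_{ij}=a\,\theta_i^\top G_1\theta_j,\qquad
P(X^t_{ij}=0\mid X^{t-1}_{ij}=1)=\beta_{ij}=b\,\theta_i^\top G_2\theta_j .
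$$

The vectors $\theta_i\in\mathbb S$ are the rows of $\Theta$, the $K\times K$ matrices $G_1,G_2$ are symmetric, and $K\ge2$. The scales $a,b\in(0,1]$ may depend on $n$ and $p$ in any way.

**Assumption 1.** The entries of $G_1,G_2$ lie in $[l,1]$ for a constant $l>0$, and those of $aG_1+bG_2$ are at most 1.

We consider two starts, each with its own effective sample size $\nu$ per pair.

* **(A)** $X^0$ is an arbitrary fixed graph, and $\nu=\nu_A=(n-1)\rho\min(1,ng)$.
* **(S)** Each chain is stationary, and $\nu=\nu_S=n\rho$.

By conditioning, an upper bound under (A) also covers any random initial graph.

### 2.2 Latent community structures

Let $Q_r=\Theta G_r\Theta^\top$ and $Q=[Q_1|Q_2]$. Following Sun et al., let $\lambda_K$ be the $K$th largest eigenvalue of

$$
P^*=Q_1^2/\|Q_1\|_F^2+Q_2^2/\|Q_2\|_F^2 .
$$

Since $lp\le\|Q_r\|_F\le p$ and $\operatorname{tr}P^*=2$,

$$
lp\sqrt{\lambda_K}\le\sigma_K(Q)\le p\sqrt{\lambda_K},\qquad \lambda_K\le2/K.\tag{2.1}
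$$

Node $i$ is pure in community $k$ if $\theta_i=e_k$.

**Assumption 2.** Each community has at least $s=\lceil\kappa p/K\rceil$ pure nodes, where $\kappa\in(0,1]$, and $\lambda_K\ge\lambda>0$.

The hypotheses of (1.1) already force this many pure nodes. Under Assumption 3 of Sun et al., the matrix of leading eigenvectors of $P^*$ is $\Gamma=\Theta V$ with $V$ invertible. Put $F(U)=p^{-1}\sum_i\min_k\|\Gamma(i,:)-U(k,:)\|$. Their Assumption 4 implies

$$
F(U)-F(V)\ge\kappa K^{-1}\|U-V\|_F\quad\text{for all }U\text{ near }V.\tag{2.2}
$$

**Proposition 1.** *If (2.2) holds, each community has at least $\kappa p/K$ pure nodes.*

Thus Assumptions 1 and 2, with $a=b=1$, contain the setting of (1.1).

### 2.3 Discussion of identifiability

Under (S), the odds of an edge in $X^0$ are $\alpha_{ij}/\beta_{ij}$. These odds can be informative, but they do not in general determine $\Theta$.

**Proposition 2.** *For a positive diagonal matrix $D$, replace each $\theta_i$ by $D\theta_i/(\mathbf 1^\top D\theta_i)$ and each $G_r$ by $D^{-1}G_rD^{-1}$. The pure nodes and the stationary law of $X^0$ are unchanged.*

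The same reparametrization occurs in degree-corrected models, where degree parameters absorb it (Park and Arroyo, 2026). Here it cancels in a ratio, and only the transitions can reveal it.

To measure the information in a snapshot, define $R_k(\theta)=(G_1\theta)_k/(G_2\theta)_k$. Up to the factor $a/b$, this is the stationary odds of an edge to a pure node of community $k$.

**Assumption 3.** For some $\gamma\in[0,1]$, some $L\ge1$, and all $\theta,\vartheta\in\mathbb S$,

$$
\gamma\|\theta-\vartheta\|\le\|R(\theta)-R(\vartheta)\|\le L\gamma\|\theta-\vartheta\| .
$$

**Remark 1.** For $K=2$, this assumption only names a parameter. With $\delta_k=G_1(k,1)G_2(k,2)-G_1(k,2)G_2(k,1)$,

$$
R_k(\theta)-R_k(\vartheta)=\frac{\delta_k\{\theta(1)-\vartheta(1)\}}{(G_2\theta)_k(G_2\vartheta)_k}.
$$

So it always holds with $\gamma^2=(\delta_1^2+\delta_2^2)/2$ and $L=l^{-2}$. For any $K$, the same calculation covers $G_r=x_rJ+y_rI$, with $\gamma=|x_2y_1-x_1y_2|$.

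## 3. Methodology

### 3.1 Estimation from transition counts

The estimator behind (1.1) divides the number of formations of each edge by its time at risk. This ratio is biased and may be undefined. We use the time at risk as a least squares weight.

For a pair $(i,j)$, suppressing its indices, let

$$
Y_t=\sum_{u=1}^t(1-X^{u-1})X^u,\qquad T_t=a\sum_{u=1}^t(1-X^{u-1}).
$$

If $\nu\ge1$, set $\tau=n$. Otherwise let $\tau$ be the first $t$ with $Y_t+T_t\ge1$, capped at $n$. Set $w=\nu/\{\nu+a\min(n,1/g)\}$ if the start is (A) and $X^0_{ij}=0$, and set $w=1$ in all other cases. Define matrices $Y,T$ with zero diagonal by $Y_{ij}=wY_\tau$ and $T_{ij}=wT_\tau$.

Let $\mathcal C$ consist of the matrices $A\in[0,1]^{p\times p}$ that can be written $A_{ij}=u_i^\top v_j$ with $\|u_i\|\le1$ and $\|v_j\|\le\sqrt K$, in any dimension. This is a convex set, described by a semidefinite constraint on the Gram matrix.

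We also use a simplex fit $\mathrm{SF}(\widehat A,s)$. It minimizes $\|\widehat A-\Theta'W'\|_F$ and returns $\Theta'$. The minimum is over membership matrices $\Theta'$ with at least $s$ pure rows per community, and matrices $W'$ formed from $K$ rows of $\widehat A$. For each choice of $W'$, this requires only projections on a convex hull and one assignment problem. It therefore takes polynomial time for fixed $K$.

**Algorithm 1.**

1. With $\Lambda=C_\Lambda\sqrt{Kp\nu}$, compute
$$
\widehat Q_1\in\arg\min_{A\in\mathcal C}\ \sum_{i\ne j}(T_{ij}A_{ij}^2-2Y_{ij}A_{ij})+\Lambda\|A\|_* .
$$
2. Compute $\widehat Q_2$ in the same way from the complementary graphs, exchanging $a$ and $b$.
3. Return $\widehat\Theta=\mathrm{SF}([\widehat Q_1|\widehat Q_2],s)$.

### 3.2 Estimation for slowly evolving networks

Suppose that (S) holds and $ng\le1$. Individual nodes may then have no changes at all. We find a bounded number of nearly homogeneous clusters from $X^0$, and pool the changes between them. The pooled rates tell us how to convert each node's stationary edge probabilities into a membership vector.

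Assume $a\le b$, passing to complementary graphs if necessary, and write $a_1=a$, $a_2=b$. Put $m_0=\lceil4p/s\rceil$, $\sigma^2=C_\sigma/\pi$ and $h^2=4m_0\sigma^2/s$. Step 2 below adapts the subspace isotropic filter of Diakonikolas et al. (2021). Hunting for vertices among cluster centres is an idea of Jin et al. (2024).

**Algorithm 2.**

1. Delete from $X^0$ all edges at nodes of degree above $40p\pi/l$. Let $x_i$ be row $i$ of the result, divided by $\pi\sqrt p$. Set all weights $w_i=1$.
2. Let $(\mu_j,\xi_j)$ be the eigenpairs of $\sum_iw_ix_ix_i^\top$, in decreasing order. While $\mu_{m_0}>m_0\sigma^2$, update
$$
t_i=\sum_{j\le m_0}\frac{(\xi_j^\top x_i)^2}{\mu_j},\qquad w_i\leftarrow w_i\Big(1-\frac{t_i}{\max_{j:w_j>0}t_j}\Big),
$$
and recompute the eigenpairs. Finally, let $y_i$ be the projection of $x_i$ on the span of $\xi_1,\dots,\xi_{m_0}$.
3. Put $\omega_u(i)=w_i1\{\|y_i-y_u\|\le2h\}$. Call $u$ heavy if $\sum_i\omega_u(i)\ge s/4$. Choose a maximal set $\mathcal U$ of heavy nodes whose points $y_u$ are more than $4h$ apart.
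4. Let $\tau_{ij}$ be the time of the first change of pair $(i,j)$, capped at $n$. Let $\chi_{ij}$ indicate a change by time $n$. For $u,v\in\mathcal U$ and $r=1,2$, put $c_{ij}=\omega_u(i)\omega_v(j)1\{X^0_{ij}=r-1\}$ and
$$
\widehat A_r(u,v)=\min\Big\{1,\ \frac{\sum_{i\ne j}c_{ij}\chi_{ij}}{a_r\sum_{i\ne j}c_{ij}\tau_{ij}}\Big\}.
$$
5. Let $u_k$ index a row of $\mathrm{SF}([\widehat A_1|\widehat A_2],1)$ equal to $e_k$. Put $\widehat H_{kk'}=(\pi\widehat A_1+\widehat A_2)(u_k,u_{k'})$ and $z_i(k)=\sqrt p\,y_{u_k}(i)$. Let $\bar z_k$ be the $\omega_{u_k}$-weighted mean of the vectors $z_i$.
6. Return $\widehat\theta_i\in\arg\min_{\theta\in\mathbb S}\|\widehat M_i\theta\|$, where $\widehat M_i(k,k')=\widehat H_{kk'}\{\bar z_{k'}(k)-z_i(k)\}$.

If a step is undefined, return any membership matrix. Each pass of Step 2 sets another weight to zero, so this algorithm also takes polynomial time for fixed $K$.

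## 4. Theoretical results

The first theorem strengthens (1.1).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $s\ge256$, and the start is (A) or (S). For each $q\ge1$ there are constants $C_\Lambda,C$, depending only on $l$ and $q$, such that with probability at least $1-p^{-q}$ Algorithm 1 satisfies*

$$
\max_{r=1,2}\|\widehat Q_r-Q_r\|_F\le CK^{3/2}\sqrt{\frac p\nu},\qquad
\mathcal L(\widehat\Theta,\Theta)\le\frac{CK^{5/2}}{\kappa\sqrt{\lambda_K\,p\,\nu}}.\tag{4.1}
$$

**Remark 2.** In the setting of (1.1), $\nu\ge n-1$. The constants there satisfy $m\le1$ and $m_V\le p\lambda_{\min}(VV^\top)=p/\|\Theta\|^2\le K$. By (2.1), the prefactor in (1.1) is therefore at least a multiple of $K^{5/2}/\sqrt{\lambda_K}$. For fixed $l$ and $\kappa$, the gain of order $\sqrt{p\log p}+\sqrt n$ is thus uniform in $K$ and $\lambda_K$. For one layer and fixed $K$, the first bound in (4.1) also removes the bias term $p/n$ of Wang et al. (2026).

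The next theorem exploits the stationary snapshot.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\gamma>0$, the start is (S), and $ng\le1$. For a suitable $C_\sigma=C_\sigma(l)$, Algorithm 2 satisfies*

$$
E\,\mathcal L^2(\widehat\Theta,\Theta)\le C\Big(\frac1{\gamma^2p\pi}+\frac1{p^2n\rho}\Big),
$$

*where $C$ depends only on $K,l,\kappa,\lambda,L$.*

To state optimality, define the minimax error $\mathcal R$ of a class as the infimum of those $t$ for which some estimator has $P(\mathcal L>t)\le1/4$ throughout the class. The class ranges over $(\Theta,G_1,G_2)$, and under (A) also over $X^0$.

**Theorem 3.** *Fix $K\ge2$, $l\le1/8$ and $\kappa\le1/2$. Let $0<\lambda\le\{\kappa/(25K)\}^2$ and $p\ge p_0(K,\kappa)$. The following hold for all $n\ge1$ and $a,b\in(0,1]$.*

*(a) Under Assumptions 1 and 2, for either start,*

$$
\mathcal R\asymp\min\{1,(\lambda p\nu)^{-1/2}\},
$$

*with constants depending only on $K,l,\kappa$.*

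*(b) Under Assumptions 1–3 and (S), with $L\ge8$ and $0\le\gamma\le1/8$,*

$$
\mathcal R\asymp\min\Big\{1,\ \frac1{\sqrt{p(n\rho+\gamma^2\pi)}}+\frac1{p\sqrt{n\rho}}\Big\},
$$

*with constants depending only on $K,l,\kappa,\lambda,L$.*

**Remark 3.** For fixed $a,b,\lambda$, part (a) shows that three snapshots suffice for consistency from every initial graph, while two do not. In part (b), consistency is possible exactly when $p(n\rho+\gamma^2\pi)\to\infty$ and $p^2n\rho\to\infty$. The latter quantity is the order of the expected number of changes in the entire network.

For example, take $n=1$, $a=b=p^{-3/2}$ and fixed $\gamma>0$. Only $O_p(\sqrt p)$ nodes experience a change, yet the minimax error is $p^{-1/4}$. Without Assumption 3, no estimator is uniformly consistent at these scales.

## 5. Conclusion

We have obtained matching upper and lower bounds for membership estimation at every sparsity, mixing speed and observation length. They replace (1.1) by the optimal rate. They also show that a stationary snapshot can supply the information about individual nodes, while a few changes resolve the remaining global ambiguity. The algorithms are tuned using $K,l,\kappa$ and the scales $a,b$. We do not address adaptation to these quantities, and we do not claim that the power of $K$ in (4.1) is optimal.

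## Supplementary Materials

### S1. Proofs of Propositions 1 and 2

For Proposition 1, move row $k$ of $V$ by $\pm tv$, where $\|v\|=1$ and $t\downarrow0$, and average (2.2) over the two signs. Each of the $p_k$ pure nodes of community $k$ contributes $t/p$, and other pure nodes contribute zero. A mixed node is at positive distance from every row of $V$. Keeping it assigned to its original nearest centre bounds its averaged contribution by $O(t^2)$, since the linear terms cancel. Hence $\kappa t/K\le tp_k/p+O(t^2)$, which proves the claim.

In Proposition 2, the vertices of $\mathbb S$ are fixed. Both $\alpha_{ij}$ and $\beta_{ij}$ are divided by $(\mathbf 1^\top D\theta_i)(\mathbf 1^\top D\theta_j)$, so their ratio is unchanged. ∎

### S2. Auxiliary lemmas

Random matrices in this section are symmetric and $p\times p$, with zero diagonal and independent entries above it. We use two published results, in which $C$ is absolute.

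**(F1)** (Le et al., 2017, Theorem 1.1.) Let $A$ be an adjacency matrix with edge probabilities at most $d/p$, and let $q\ge1$. With probability at least $1-p^{-q}$ the following holds. If $A'$ is obtained by reducing the weights of edges incident to any set of at most $10p/d$ nodes, and has maximum degree $d'$, then $\|A'-EA\|\le Cq^{3/2}(\sqrt d+\sqrt{d'})$.

**(F2)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) If $Z$ is centred, $|Z_{ij}|\le v_*$ and $\max_i\sum_jEZ_{ij}^2\le v^2$, then $P(\|Z\|>Cv+t)\le p\exp\{-t^2/(Cv_*^2)\}$.

**Lemma 1.** *In (F1), let $1\le d\le p$. Form $\widetilde A$ by deleting all edges at nodes of degree above $40qd$. With probability at least $1-2p^{-q}$,*

$$
\|\widetilde A-EA\|\le C_q\sqrt d,\qquad\sum_{i,j}|A_{ij}-\widetilde A_{ij}|\le40qp .
$$

*Proof.* Put $k=\lceil p/d\rceil\le2p/d$. The number of edges meeting a given set of $k$ nodes has mean at most $2p$. By Chernoff's inequality, it reaches $20qp$ with probability at most $2^{-20qp}$. Outside an event of probability $2^{p-20qp}\le p^{-q}$, every such set therefore has degree sum below $40qp\le40qdk$. Then fewer than $k$ nodes are trimmed, and they meet at most $20qp$ edges. Apply (F1). ∎

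**Lemma 2.** *Let $p\nu\ge1$ and $C_0,q\ge1$. Suppose that either*

*(i) $Z$ is centred and $E\exp\{|Z_{ij}|/(C_0\sqrt\nu)\}\le C_0$, or*

*(ii) $Z=U-EU$, where $U_{ij}\in[0,1]$ and $EU_{ij}\le C_0\nu$.*

*There is $C_1=C_1(C_0,q)$ such that, with probability at least $1-p^{-q}$,*

$$
|\langle Z,D\rangle|\le C_1\sqrt{p\nu}\,\|D\|_*+C_1p\quad\text{for all }D\in[-1,1]^{p\times p}.\tag{S.1}
$$

*Proof.* In case (i), truncate the entries at $C\sqrt\nu\log p$. For large $C$, this changes an entry with probability at most $p^{-q}/2$ and shifts each mean by at most $\sqrt\nu/p$. After recentring, (F2) gives $\|Z\|\le C\sqrt\nu(\sqrt p+\log^{3/2}p)$ with the required probability. This implies (S.1).

In case (ii), draw $A_{ij}\sim\mathrm{Bernoulli}(U_{ij})$ independently given $U$. Put $d=\min(p,C_0p\nu)$ and

$$
\Psi(Z)=\sup_{D\in[-1,1]^{p\times p}}\big\{|\langle Z,D\rangle|-C_{q+2}\sqrt d\,\|D\|_*-40(q+2)p\big\}_+ .
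$$

By Lemma 1, $\Psi(A-EA)$ vanishes except with probability $2p^{-q-2}$, and it never exceeds $p^2$. Since $\Psi$ is convex, $E\Psi(U-EU)\le E\Psi(A-EA)\le2p^{-q}$. Markov's inequality gives $P\{\Psi(U-EU)>p\}\le p^{-q}$. ∎

**Lemma 3.** *Under Assumption 1 with $\nu>0$, for $i\ne j$,*

$$
c\nu\le ET_{ij}\le C\nu,\qquad EY_{ij}=Q_1(i,j)\,ET_{ij}.
$$

*If $\nu\ge1$, both $Y-Q_1\circ T$ and $T-ET$ satisfy condition (i) of Lemma 2. If $\nu<1$, the entries of $Y$ and $T$ lie in $[0,2]$. All constants depend only on $l$.*

*Proof.* Fix a pair. The process $Y_t-(\alpha/a)T_t$ is a martingale, so optional stopping gives the identity.

Write $P_x,E_x$ for the chain started at $x$, and put $\eta=1-\alpha-\beta\in[0,1)$. Then

$$
P_1(X^t=0)=\frac{\beta(1-\eta^t)}{\alpha+\beta},\qquad P_0(X^t=0)=P_1(X^t=0)+\eta^t .
$$

Also $a\beta/(\alpha+\beta)\asymp\rho$ and $1-\eta^t\asymp\min(1,tg)$. Summing over $0\le t<n$ gives

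$$
E_1T_n\asymp\nu_A,\qquad E_0T_n\asymp\nu_A+a\min(n,1/g).
$$

Under (S), $ET_n=an\beta/(\alpha+\beta)\asymp\nu_S$. Thus $wET_n\asymp\nu$ in every case, and $\max_xE_xT_n\le C(1+\nu)$.

Suppose $\nu<1$. The stopping rule gives $Y_\tau\le1$ and $T_\tau\le2$. By the strong Markov property,

$$
ET_\tau\le ET_n\le ET_\tau+CP(\tau<n)\le ET_\tau+CE(Y_\tau+T_\tau)\le(1+2C)ET_\tau .
$$

This completes that case.

Suppose $\nu\ge1$. Then $n\rho\le2\nu$ under either start. Put $n_0=T_n/a$ and

$$
N=\sum_{t=1}^n\{X^t-E(X^t\mid X^{t-1})\},\qquad B=\alpha n_0+\beta(n-n_0).
$$

Telescoping gives $(\alpha+\beta)n_0=\beta n+X^n-X^0-N$. Consequently

$$
\Big|T_n-\frac{an\beta}{\alpha+\beta}\Big|\le\frac{|N|+1}{l},\qquad
B\le\frac{2n\alpha\beta}{\alpha+\beta}+1+|N|\le5\nu+|N|.\tag{S.2}
$$

A centred Bernoulli$(x)$ variable has moment generating function at most $e^{xu^2}$ for $|u|\le1$. The resulting exponential supermartingales give

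$$
Ee^{u|Z|-u^2B}\le2\qquad\text{for }Z\in\{N,\ Y_n-(\alpha/a)T_n\},\quad 0\le u\le1 .
$$

Take $u=1/(2\sqrt\nu)$, so that $u^2B\le5/4+u|N|/2$. The choice $Z=N$ shows that $Ee^{u|N|/2}\le C$, and hence $Ee^{u^2B}\le C$. By Cauchy–Schwarz, $Ee^{u|Z|/2}\le C$ for the other choice too. Together with (S.2) and $w\le1$, this proves condition (i). ∎

**Lemma 4.** *Let $\Theta$ be an $N\times K$ membership matrix with at least $s$ pure rows per community. Let $W$ have rank $K$, and put $\Delta=\|\widehat A-\Theta W\|_F$. Then*

$$
\mathcal L\{\mathrm{SF}(\widehat A,s),\Theta\}\le\frac{27\sqrt N\,\Delta}{s\,\sigma_K(W)}.
$$

*Proof.* Each community has a pure row on which $\widehat A$ errs by at most $\Delta/\sqrt s$. These rows, with $\Theta'=\Theta$, give a feasible fit with residual at most $(1+\sqrt{N/s})\Delta$. The minimizer therefore satisfies $\|\widehat\Theta\widehat W-\Theta W\|_F\le3\sqrt{N/s}\,\Delta$. Multiply by the pseudoinverse $W^+$ and put $M=\widehat WW^+$. Then

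$$
\|\widehat\Theta M-\Theta\|_F\le\sqrt s\,\eta,\qquad\eta=\frac{3\sqrt N\Delta}{s\,\sigma_K(W)}.
$$

The pure rows of $\widehat\Theta$ show that every row of $M$ is within $\eta$ of $\mathbb S$. The pure rows of $\Theta$ show that each $e_k$ is within $\eta$ of the convex hull of the rows of $M$. So some row of $M$ has $k$th coordinate at least $1-\eta$. Its nearest point in $\mathbb S$ has $k$th coordinate at least $1-2\eta$. That row is thus within $(1+2\sqrt2)\eta\le4\eta$ of $e_k$.

If $\eta<1/6$, these rows are distinct for distinct $k$, and $\mathcal L\le5\eta$. Otherwise $\mathcal L\le\sqrt2\le9\eta$. ∎

### S3. Proof of Theorem 1

Both bounds are trivial if $p\nu<1$, so assume $p\nu\ge1$. By Lemmas 2 and 3, with probability at least $1-p^{-q}$, inequality (S.1) holds for $Y-Q_1\circ T$, for $T-ET$, and for their counterparts in Step 2 of Algorithm 1. When $\nu<1$, this follows by applying case (ii) separately to $Y/2$, $T/2$ and $Q_1\circ T/2$. In all applications we use the exponent $q+1$ and enlarge $C_1$ as needed.

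We use the decomposability argument of Negahban and Wainwright (2011), modified for the random weights and the unobserved diagonal. Let $D=\widehat Q_1-Q_1$, and let $D_o$ be its off-diagonal part. Taking $u_i=\theta_i$ and $v_j=G_1\theta_j$ shows that $Q_1\in\mathcal C$. Hence

$$
\langle T,D\circ D\rangle\le2\langle Y-Q_1\circ T,D\rangle+\Lambda(\|Q_1\|_*-\|\widehat Q_1\|_*).
$$

For $A\in\mathcal C$ and unit vectors $x,y$, the matrix $A\circ xy^\top$ has entries $(x_iu_i)^\top(y_jv_j)$. It is a product of matrices with Frobenius norms at most $1$ and $\sqrt K$, so its nuclear norm is at most $\sqrt K$. Apply this to $A=\widehat Q_1$ and $A=Q_1$, using the singular value decomposition of $D$. It follows that $\|D\circ D\|_*\le2\sqrt K\|D\|_*$. With $C_\Lambda=8C_1$, (S.1) now gives

$$
c\nu\|D_o\|_F^2\le\tfrac12\Lambda\|D\|_*+3C_1p+\Lambda(\|Q_1\|_*-\|\widehat Q_1\|_*).\tag{S.3}
$$

Let $\Pi$ project on the column space of $\Theta$, and put $D'=\Pi D+(I-\Pi)D\Pi$. The row and column spaces of $D-D'$ are orthogonal to those of $Q_1$. Therefore

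$$
\|Q_1\|_*-\|\widehat Q_1\|_*\le\|D'\|_*-\|D-D'\|_*\le2\|D'\|_*-\|D\|_* .
$$

Since $\Theta^\top\Theta\succeq sI$, each column of $\Pi$ has norm at most $s^{-1/2}\le1/16$. Splitting $D$ into its off-diagonal and diagonal parts gives

$$
\|D'\|_*\le2\sqrt K\|D_o\|_F+\tfrac18\sum_i|D_{ii}|\le2\sqrt K\|D_o\|_F+\tfrac18\|D\|_* .
$$

Substituting in (S.3), we obtain

$$
\tfrac14\Lambda\|D\|_*\le4\Lambda\sqrt K\|D_o\|_F-c\nu\|D_o\|_F^2+3C_1p\le\frac{4K\Lambda^2}{c\nu}+3C_1p .
$$

Thus $\|D\|_F\le\|D\|_*\le CK^{3/2}\sqrt{p/\nu}$. The same argument applies to $\widehat Q_2$.

Finally, $Q=\Theta W$ with $W=[G_1\Theta^\top|G_2\Theta^\top]$. By (2.1) and $\|\Theta\|\le\sqrt p$, we have $\sigma_K(W)\ge l\sqrt{p\lambda_K}$. Lemma 4 gives the second bound. ∎

### S4. Proof of Theorem 2

Complementation replaces each $R_k\in[l,1/l]$ by $1/R_k$. This changes $\gamma$ and $L$ only by factors depending on $l$, so we may assume $a\le b$. Put $\epsilon=(\gamma^2p\pi)^{-1/2}$, and note that $1/p\le\epsilon^2$. As the loss is bounded, we may assume that $\epsilon$ is below a small constant. Throughout, $s\asymp p$ and $m_0\le C$.

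**Step 1: the snapshot.** Define

$$
H=\pi G_1+G_2,\qquad\phi(\theta,\vartheta)=\frac{\theta^\top G_1\vartheta}{\theta^\top H\vartheta},\qquad\Phi_{ij}=\phi(\theta_i,\theta_j).
$$

Then $EX^0_{ij}=\pi\Phi_{ij}$ for $i\ne j$. Moreover $l/2\le\phi\le1/l$ and $1-\pi\phi\ge l/2$. Put $f(\theta)=(\phi(e_k,\theta))_{k\le K}$ and $\varphi(\theta)=p^{-1/2}(\phi(\theta,\theta_j))_{j\le p}$. We claim that

$$
c\gamma\|\theta-\vartheta\|\le\|f(\theta)-f(\vartheta)\|\le C\gamma\|\theta-\vartheta\|,\qquad
\|\varphi(\theta)-\varphi(\vartheta)\|\le C\gamma\|\theta-\vartheta\|.\tag{S.4}
$$

The bounds for $f$ follow from $f_k=R_k/(1+\pi R_k)$. For $\varphi$, Assumption 3 and the symmetry $R_k(e_{k'})=R_{k'}(e_k)$ show that $G_1-R_1(e_1)G_2$ has entries $O(\gamma)$. So $\theta^\top G_1\vartheta/\theta^\top G_2\vartheta$ is $C\gamma$-Lipschitz in each argument, and so is $\phi$.

Apply Lemma 1 with $q=1$ and $d=\min(p,p\pi/l)$. The diagonal of $\pi\Phi$ has norm at most $\pi/l$. For a suitable $C_\sigma$, with probability at least $1-2/p$,

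$$
\sum_i\{x_i-\varphi(\theta_i)\}\{x_i-\varphi(\theta_i)\}^\top\preceq\sigma^2I,\tag{S.5}
$$

$$
|x^\top(X^0-\pi\Phi)y|\le Cp\sqrt{p\pi}\le Cp^2\pi\epsilon\quad\text{for all }x,y\in[0,2]^p.\tag{S.6}
$$

The complementary event contributes at most $4\epsilon^2$ to the risk. From now on, condition on an $X^0$ satisfying (S.5) and (S.6).

**Step 2: the filter retains pure nodes.** Let $I_k$ be a set of $s$ pure nodes of community $k$. In one pass of the filter, let $w(I_k)$ be their total weight and $\bar x$ their weighted mean. By (S.5),

$$
\sum_{i\in I_k}w_ix_ix_i^\top=w(I_k)\bar x\bar x^\top+E_k,\qquad0\preceq E_k\preceq\sigma^2I .
$$

Put $O=\sum_{j\le m_0}\xi_j\xi_j^\top/\mu_j$. Since $w(I_k)\bar x\bar x^\top\preceq\sum_iw_ix_ix_i^\top$, we have $w(I_k)\bar x^\top O\bar x\le1$. Also $\operatorname{tr}(OE_k)\le m_0\sigma^2/\mu_{m_0}\le1$. Thus $\sum_{I_k}w_it_i\le2$, whereas $\sum_iw_it_i=m_0$.

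At most a fraction $2/m_0$ of all removed weight therefore comes from $I_k$. At termination, $w(I_k)\ge s-2p/m_0\ge s/2$.

By (S.5), the squared distances of the $y_i$, $i\in I_k$, from the projection of $\varphi(e_k)$ sum to at most $m_0\sigma^2=sh^2/4$. Those within distance $h$ thus form a set $I_k'$ of weight at least $s/4$, and all its members are heavy. Put $N_u=\{i:\|y_i-y_u\|\le6h\}$. By maximality, $I_k'\subset N_u$ for some $u\in\mathcal U$. The vectors $\omega_u$, $u\in\mathcal U$, have disjoint supports, so $|\mathcal U|\le m_0$.

**Step 3: every cluster is nearly homogeneous.** Fix $u\in\mathcal U$ and write

$$
\varphi(\theta_i)-y_u=\{\varphi(\theta_i)-x_i\}+(x_i-y_i)+(y_i-y_u).
$$

By (S.5) and the stopping rule, every unit vector $v$ satisfies

$$
\sum_{i\in N_u}w_i\langle\varphi(\theta_i)-y_u,v\rangle^2\le3(\sigma^2+m_0\sigma^2+36ph^2)\le Cp\gamma^2\epsilon^2.\tag{S.7}
$$

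For $v=\mathbf 1_{I_k}/\sqrt s$, we have $\langle\varphi(\theta),v\rangle=\sqrt{s/p}\,f_k(\theta)$. Summing over $k$ gives $\sum_{N_u}w_i\|f(\theta_i)-f^u\|^2\le Cp\gamma^2\epsilon^2$ for some $f^u\in\mathbb R^K$.

Let $\vartheta_u$ minimize $\|f(\vartheta)-f^u\|$ over $\mathbb S$. Then $\|f(\theta_i)-f(\vartheta_u)\|\le2\|f(\theta_i)-f^u\|$, and (S.4) gives the first of the bounds

$$
\sum_{i\in N_u}w_i\|\theta_i-\vartheta_u\|^2\le Cp\epsilon^2,\qquad\|y_u-\varphi(\vartheta_u)\|\le C\gamma\epsilon.\tag{S.8}
$$

The second follows from the first, (S.4), (S.7) and $w(N_u)\ge s/4$.

If $I_k'\subset N_u$, then (S.8) gives $\|\vartheta_u-e_k\|\le C\epsilon$. Choose one such $u$ for each $k$. These are distinct because $\epsilon$ is small. Redefine their $\vartheta_u$ to be $e_k$, which changes only the constants in (S.8). The matrix $\bar\Theta$ with rows $\vartheta_u$, $u\in\mathcal U$, now has a pure row for every community.

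**Step 4: pooled transition rates.** Fix $u,v,r$ and put $A_r(u,v)=\vartheta_u^\top G_r\vartheta_v$. All sums below are over $i\ne j$. By (S.6) and the bounds on $\phi$, the sum $\sum c_{ij}$ has order $p^2$ for $r=1$ and $p^2\pi$ for $r=2$. In both cases

$$
\mu:=a_rn\sum c_{ij}\asymp p^2n\rho .
$$

We have $|Q_r(i,j)-A_r(u,v)|\le C(\|\theta_i-\vartheta_u\|+\|\theta_j-\vartheta_v\|)$. Also $\sum_i\omega_u(i)\|\theta_i-\vartheta_u\|\le Cp\epsilon$, by (S.8) and Cauchy–Schwarz. It follows that

$$
a_rn\sum c_{ij}|Q_r(i,j)-A_r(u,v)|\le C\mu\epsilon.\tag{S.9}
$$

For $r=1$ this is immediate. For $r=2$, use (S.6) with $x(i)=\omega_u(i)\|\theta_i-\vartheta_u\|$ and $y=\omega_v$, and then exchange $u$ and $v$.

Given $X^0$, a pair with $c_{ij}>0$ has first-change hazard $x=a_rQ_r(i,j)\le1/n$. The variable $\chi_{ij}-x\tau_{ij}$ is a stopped martingale, with mean zero and variance at most $a_rn$. Also $E\tau_{ij}=\{1-(1-x)^n\}/x\ge n/2$ and $\operatorname{Var}(a_r\tau_{ij})\le a_rn$.

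The denominator of $\widehat A_r(u,v)$ therefore has mean at least $\mu/2$ and variance at most $2\mu$. It is below $\mu/4$ with probability at most $32/\mu$. The numerator minus $A_r(u,v)$ times the denominator is a centred variable of variance at most $2\mu$, plus a term bounded by (S.9). Both $\widehat A_r$ and $A_r$ have entries in $[0,1]$, and $|\mathcal U|\le C$. Hence

$$
\Delta:=\big\|[\widehat A_1|\widehat A_2]-[A_1|A_2]\big\|_F\quad\text{satisfies}\quad E(\Delta^2\mid X^0)\le C\Big(\epsilon^2+\frac1{p^2n\rho}\Big).\tag{S.10}
$$

**Step 5: inversion.** We have $[A_1|A_2]=\bar\Theta W$, where $W=[G_1\bar\Theta^\top|G_2\bar\Theta^\top]$ contains all columns of $[G_1|G_2]$. So $\sigma_K(W)\ge\sigma_K(Q)/p\ge l\sqrt\lambda$. After relabelling the communities, Lemma 4 gives $\|\vartheta_{u_k}-e_k\|\le C\Delta$. In particular, $\|\widehat H-H\|\le C\Delta$. By (S.4) and (S.8),

$$
\frac1p\sum_i\|z_i-f(\theta_i)\|^2=\sum_k\|y_{u_k}-\varphi(e_k)\|^2\le C\gamma^2(\epsilon+\Delta)^2.\tag{S.11}
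$$

Averaging over cluster $u_k$, and using (S.4) and (S.8) again, gives $\|\bar z_k-f(e_k)\|\le C\gamma(\epsilon+\Delta)$.

Define $M_i(k,k')=H_{kk'}\{f_k(e_{k'})-f_k(\theta_i)\}$. The difference in braces is $O(\gamma)$ and $\widehat H$ is bounded, so

$$
\|\widehat M_i-M_i\|\le C\|z_i-f(\theta_i)\|+C\gamma(\epsilon+\Delta).
$$

Since $H_{kk'}f_k(e_{k'})=G_1(k,k')$, we have the identity

$$
(M_i\theta)_k=(H\theta)_k\{f_k(\theta)-f_k(\theta_i)\}.
$$

Thus $M_i\theta_i=0$, and $\|M_i\theta\|\ge c\gamma\|\theta-\theta_i\|$ on $\mathbb S$. The definition of $\widehat\theta_i$ now yields

$$
c\gamma\|\widehat\theta_i-\theta_i\|\le\|\widehat M_i\theta_i\|+\|\widehat M_i-M_i\|\le2\|\widehat M_i-M_i\| .
$$

By (S.11), $\mathcal L\le C(\epsilon+\Delta)$. The theorem follows from (S.10). ∎

### S5. Proof of Theorem 3

Theorem 1 gives the upper bound in (a), and also in (b) when $ng>\gamma^2$. When $ng\le\gamma^2$, we have $n\rho\le\gamma^2\pi$, so Theorem 2 and Markov's inequality give the upper bound in (b). It remains to prove the lower bounds.

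**Divergences.** All matrices $G_r$ below have entries in $[1/8,1/2]$, so Assumption 1 holds. Compare two parameter values at a fixed pair, with entries $Q_r$ and $Q_r'$.

A transition from state 0 contributes Kullback–Leibler divergence at most $Ca(Q_1-Q_1')^2$. One from state 1 contributes at most $Cb(Q_2-Q_2')^2$. Under (S), the initial state has log-odds $\log(a/b)+\log(Q_1/Q_2)$ and variance $O(\pi)$. The chain rule and the occupation times in the proof of Lemma 3 give

$$
\mathrm{KL}_{ij}\le C\nu_A(Q_1-Q_1')^2\quad\text{under (A), if }X^0_{ij}=1\text{ and }Q_2=Q_2',\tag{S.12}
$$

$$
\mathrm{KL}_{ij}\le Cn\rho\sum_r(Q_r-Q_r')^2+C\pi\Big(\frac{Q_1}{Q_2}-\frac{Q_1'}{Q_2'}\Big)^2\quad\text{under (S)}.\tag{S.13}
$$

**The per-node terms.** Put $\zeta=K\sqrt\lambda/\kappa\le1/25$, and use the following choices.

* For (a) under (A), take $X^0$ complete, $G_1=J/4+\zeta I$ and $G_2=J/4$.
* For (a) under (S), take $G_1=G_2=J/4+\zeta I$.
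* For (b), take $G_2=J/4+I/16$ and $G_1=G_2+\gamma I$.

In the last case, $R_k(\theta)=1+\gamma\theta(k)/\{1/4+\theta(k)/16\}$ has slope in $[2\gamma,4\gamma]$, so Assumption 3 holds.

Fix $s$ pure nodes per community. By (2.1), $\lambda_K\ge\{\kappa\max_r\sigma_K(G_r)/K\}^2$, so Assumption 2 holds in all three cases. For large $p$, there are $p'\ge p/4$ other nodes. Give them the memberships

$$
\theta_i=\tfrac12(e_1+e_2)+\delta v_i(e_1-e_2),\qquad v_i\in\{-1,1\},\quad 0\le\delta\le\sqrt{\kappa/K}.
$$

The Varshamov–Gilbert bound supplies at least $e^{p'/8}$ sign vectors with pairwise Hamming distance at least $p'/4$. A nontrivial permutation costs at least $2\sqrt{\kappa/K}$ on the pure nodes. The resulting matrices are therefore separated by at least $\delta/\sqrt2$ in $\mathcal L$.

By (S.12) and (S.13), their pairwise divergences are at most $Cp^2\iota\delta^2$. Here $\iota=\lambda\nu$ in (a), and $\iota=n\rho+\gamma^2\pi$ in (b). Take $\delta=c\min\{1,(p\iota)^{-1/2}\}$ with $c$ small. Fano's inequality bounds the testing error below by $1/2$, so $\mathcal R\ge c'\delta$. This proves (a) and gives the first term in (b).

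**The global term.** Take the construction for (b) with $\delta=0$. Apply Proposition 2 with $D=\operatorname{diag}(1+t,1,\dots,1)$ and $0<t\le1/4$.

The new matrices $G_r'$ have entries in $[4/25,1/2]$, and $\sigma_K(G_2')\ge1/25$. So Assumptions 1 and 2 persist. The map $\psi(\theta)=D\theta/(\mathbf 1^\top D\theta)$ and its inverse are both $(1+2t)$-Lipschitz on $\mathbb S$. Since $R'=R\circ\psi^{-1}$, Assumption 3 holds with the same $\gamma$ and with $L=8$.

Every mixed node moves by at least $t/4$, so the two membership matrices are at least $ct$ apart in $\mathcal L$. The ratios $Q_1/Q_2$ are unchanged, and each entry of $Q_r$ changes by $O(t)$. By (S.13), the total divergence is at most $Cp^2n\rho t^2$.

Choose $t=c\min\{1,(p^2n\rho)^{-1/2}\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/4$. Every test then errs with probability at least $3/8$ under one of the two laws, so $\mathcal R\ge c't$. The two lower bounds together prove (b). ∎

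## References

Airoldi, E. M., D. M. Blei, S. E. Fienberg, and E. P. Xing (2008). Mixed membership stochastic blockmodels. *Journal of Machine Learning Research 9*, 1981–2014.

Avrachenkov, K., M. Dreveton, and L. Leskelä (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability 44*, 2479–2506.

Diakonikolas, I., D. M. Kane, D. Kongsgaard, J. Li, and K. Tian (2021). List-decodable mean estimation in nearly-PCA time. *Advances in Neural Information Processing Systems 34*.

Jiang, B., J. Li, and Q. Yao (2023). Autoregressive networks. *Journal of Machine Learning Research 24*(227), 1–69.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics 239*, 105369.

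Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms 51*, 538–561.

Mao, X., P. Sarkar, and D. Chakrabarti (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association 116*, 1928–1940.

Negahban, S. and M. J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics 39*, 1069–1097.

Park, T. and J. Arroyo (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

Sun, T., B. Zhang, B. Jin, and Y. Wu (in press). Mixed membership network with the autoregressive structure. *Statistica Sinica*. DOI: 10.5705/ss.202024.0435.

Wang, F., H. Xu, and Y. Yu (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

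Zhang, J., B. Zhang, and X. Wang (2026). Network autoregression with dynamic connection probabilities. arXiv:2612.14466.

Zhu, X. (2026). Anomaly detection in autoregressive networks. arXiv:2608.15047.
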